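# A Short Proof of the Cubic Accuracy Bound for Max-of-$K$ Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gross et al. (2024), which states that a cubic-time computation lower bounds the accuracy of any one-layer, one-head, attention-only transformer on Max-of-$K$. The original proof passes through eight intermediate results on swapping, sorting and replacing tokens. Ours uses one identity and one chain of inequalities. It applies to the same certificate, for all weights and all context lengths. The identity also reduces the cost of computing the certificate from $O(v^3k^2)$ to $O(v^3\log k)$, where $v$ is the vocabulary size and $k$ the context length. Finally, we give a complete proof for the baseline sub-cubic certificate and reduce its cost as well.

## 1 Introduction

A formal guarantee about a neural network asks its reader to trust two things: a computation on the weights, and an argument that the computation bounds the network's performance. Gross et al. [1] showed that knowledge of a model's mechanism can make the computation far cheaper than testing every input. Their central theorem concerns a certificate called CUBIC, which guarantees about 95% accuracy for their trained Max-of-4 transformers.

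The difficulty in the accompanying argument is the softmax. Changing one token changes the attention paid to all the others, so comparing two inputs means comparing fractions with different denominators. The proof in [1] makes these comparisons one swap or replacement at a time, with separate machinery for ties.

Here we compare each input only with zero. The denominator is positive and can be dropped, which leaves a sum of terms of the form (position weight) × (token score). The worst token and the worst positions can then be read off separately. Dropping the denominator is a known device (Section 6). Our contribution is to combine it with this product form to prove the whole theorem and to speed up the certificate. The complete proof is in Appendices B and C.

## 2 Certificates of global accuracy

**Theorem template** As in [1], a certificate is a function $C$ of the model weights. It is *sound* if
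$$\operatorname{acc}(\mathcal M)\ \ge\ C(\mathcal M)\qquad\text{for every model }\mathcal M .$$

**Simplicity vs. tightness of bound** Soundness can always be made easier to prove by weakening $C$. We therefore keep the certificates of [1] unchanged as functions of the weights. We change only the argument and the method of evaluation.

## 3 Setting

**Model architecture** The model has $v\ge2$ tokens $0,\dots,v-1$, hidden dimension $d$, and $k\ge2$ positions $0,\dots,n$, where $n=k-1$. Its weights are token and position embeddings $E,P$, attention matrices $Q,K,V,O$, and an unembedding $U$. The logits are read at the last position, whose token $q=t_n$ is the *query*.

**Task** The model is *correct* on $\mathbf t=(t_0,\dots,t_n)$ if the logit of $m=\max_i t_i$ strictly exceeds every other logit. Its accuracy is the fraction of the $v^k$ sequences on which it is correct.

**Path decomposition** Let $\hat P$ be $P$ with its mean row subtracted from every row. Let $\bar E$ be $E$ with that mean row added to every row, and let $E'$ be $E$ with $P_n$ added to every row. Following [1, 2], define
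$$\mathrm{EQKE}=E'QK^T\bar E^T,\qquad \mathrm{EQKP}=E'QK^T\hat P^T,$$
$$\mathrm{EVOU}=\bar EVOU,\qquad \mathrm{PVOU}=\hat PVOU,\qquad \mathrm{EU}=E'U .$$
For a fixed query $q$, put $A_x=\exp(\mathrm{EQKE}_{q,x}/\sqrt d)$ and $B_i=\exp(\mathrm{EQKP}_{q,i}/\sqrt d)$. The attention paid to position $i$ is
$$\alpha_i=\frac{A_{t_i}B_i}{Z(\mathbf t)},\qquad Z(\mathbf t)=\sum_{i=0}^n A_{t_i}B_i>0, \tag{1}$$
and the logit of an output token $o$ is
$$\ell_o=\mathrm{EU}_{q,o}+\sum_{i=0}^n\alpha_i\,\bigl(\mathrm{EVOU}_{t_i,o}+\mathrm{PVOU}_{i,o}\bigr). \tag{2}$$
Our soundness proofs use nothing about the model beyond (1) and (2).

## 4 Proofs of model performance

This section explains the two certificates informally. Definitions, theorems and proofs follow in Appendices B–D.

| Certificate | Cost in [1] | Cost here | Value |
|---|---|---|---|
| Cubic (Theorems 1 and 2) | $O(v^3k^2)$ | $O(v^3\log k)$ | unchanged |
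| Sub-cubic (Theorems 3 and 4) | $O(v^2d+v^2k^2)$ | $O(v^2d+v^2k)$ | unchanged |

*Table 1: Cost of evaluating each certificate.*

### 4.1 The cubic proof

Fix the maximum $m$, the query $q$, and the number $c$ of non-query positions that hold a token below $m$. For each token $x<m$, CUBIC tests two sequences. One puts $x$ in the $c$ non-query positions with the smallest $B_i$, and the other puts it in those with the largest. CUBIC then counts every mixture of the tokens that pass both tests, in every arrangement.

After multiplication by $Z$, the tested quantity becomes a constant plus $\sum_i B_i\psi(t_i)$. The sum runs over the $c$ positions, and $\psi$ does not depend on the position. A mixture is therefore no worse than $c$ copies of its token with the largest $\psi$. For those copies, the arrangement matters only through $\sum_i B_i$, and the two tests check the two extremes of that number.

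### 4.2 The sub-cubic proof

The sub-cubic certificate treats all tokens sufficiently far below $m$ as one group. Its bound is an affine function of the share of attention paid to $m$. Again it is enough to check the two ends of an interval.

## 5 Results

### 5.1 One identity replaces the exchange arguments

The cubic theorem is Theorem 11 of [1]. Table 2 shows what becomes of the results that support it there. Our proof uses none of them, and it needs no extremal permutation and no case analysis for ties.

| Purpose | In [1] | Here |
|---|---|---|
| Bound the positional values | Theorem 6 | the same averaging, in (3) |
| Reduce a mixture to one token | Theorem 7, Lemmas 8 and 9, Corollary 10 | first inequality of (7) |
| Reduce all orderings to two | Lemmas 3 and 5, Theorem 4 | second inequality of (7) |

*Table 2: The two proofs compared.*

The two structural results, Theorems 4 and 7 of [1], are of independent interest. Appendix E recovers their extremal conclusions in a few lines.

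### 5.2 The simpler argument gives a cheaper computation

A token $x$ passes both cubic tests exactly when $\psi(x)$ lies below a threshold that does not depend on $x$. So no softmax has to be evaluated, and one binary search settles the tests for all values of $c$.

## 6 Related Work

**Compact proofs** The certificates and their soundness statements are due to Gross et al. [1]. Later work certifies networks trained on group operations [3]. The closest precedent for our argument is a post by Gibson [4], which puts the Max-of-$K$ logit condition into a "hyperplane form" and applies Chernoff bounds. We claim no priority for linearizing this model. That approach yields a different bound, and we know of no earlier proof for CUBIC other than the one in [1].

**Optimizing softmax averages** Replacing a ratio $N/Z$ by $N-\lambda Z$ is the classical method of fractional programming [5]. Rezazadeh and Gholami Davoodi [6] optimize a softmax average exactly over a box of scores. Ataei [7] uses the method to separate the worst case of a head with a fixed query into one maximization per position. Part (a) of our Proposition 5 is essentially a special case of that result.

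**Expressivity of attention** Hsu and Xu [8] drop the denominator to write logit comparisons for minimum and maximum as sums of token contributions, in a model without positional terms. They use this to prove lower bounds on dimension and precision.

## 7 Conclusion and Future Work

**Summary** Once the softmax denominator is removed, the cubic theorem rests on two facts. A sum with positive weights is monotone in its terms, and an affine function on an interval is largest at an endpoint.

**Limitations and future work** The argument is specific to one head in one layer, since several heads have several denominators. We ran no experiments. We also do not revisit the low-rank and mean+diff variants in Appendix G of [1]. It would be useful to learn whether the threshold form of the tests can tighten those variants.

## A Subtleties

### A.1 Are these the same certificates?

Yes. Definition 3 is Algorithms 3 and 4 of [1] written as a formula. The value returned there for $c=0$ is our $D(m,\dots,m,q)$. For $c\ge1$, its sorted and reversed attention patterns give our $R(\xi^+_{x,c})$ and $R(\xi^-_{x,c})$. Definition 4 likewise restates Algorithms 5 and 6, whose $c$ and $c'$ are our $j$ and $c$.

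We read two slips in the pseudocode in the intended way. Attention scores are divided by $\sqrt d$ only once. In Algorithm 3, the query token's value is indexed by the output token, not by $n_{\rm ctx}-1$.

### A.2 What is the model of computation?

As in [1], soundness is a statement about real arithmetic, and we do not treat rounding. Arithmetic operations, comparisons and exponentials have unit cost. The running times assume $d,k\le v$, as in [1]. Soundness does not need this assumption.

## B Mathematical definitions

**Definition 1 (class of a sequence).** For a sequence $\mathbf t$ with maximum $m$ and query $q$, let $I=\{i<n: t_i<m\}$ and $c=|I|$. The *class* of $\mathbf t$ is $(m,q,c)$. Since $m$ must occur, $c\le c_{\max}$, where $c_{\max}=n$ if $q=m$ and $c_{\max}=n-1$ if $q<m$. Let $\beta_c^-$ and $\beta_c^+$ be the sums of the $c$ smallest and the $c$ largest of $B_0,\dots,B_{n-1}$, so that
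$$\beta(\mathbf t):=\sum_{i\in I}B_i\ \in\ [\beta_c^-,\beta_c^+].$$

The classes partition the inputs. Given $q\le m$, $c\le c_{\max}$ and a set $S$ of tokens below $m$, exactly $\binom nc|S|^c$ sequences of class $(m,q,c)$ have $t_i\in S$ for all $i\in I$. Here and below, $0^0=1$.

**Definition 2 (relaxed logit differences).** For fixed $m$ and $q$, set
$$u_o=\mathrm{EU}_{q,o}-\mathrm{EU}_{q,m},\qquad y_{x,o}=\mathrm{EVOU}_{x,o}-\mathrm{EVOU}_{x,m},$$
$$w_o=\max_i\,(\mathrm{PVOU}_{i,o}-\mathrm{PVOU}_{i,m}),\qquad s=\max_{o\ne m}u_o,\qquad r_x=\max_{o\ne m}\,(w_o+y_{x,o}).$$
For a sequence with this maximum and query, define
$$D(\mathbf t)=\max_{o\ne m}\Bigl(u_o+\sum_{i=0}^n\alpha_i(w_o+y_{t_i,o})\Bigr),\qquad R(\mathbf t)=s+\sum_{i=0}^n\alpha_i r_{t_i}.$$

Since every $\alpha_i$ is positive, a term-by-term comparison with (2) gives
$$\max_{o\ne m}\,(\ell_o-\ell_m)\ \le\ D(\mathbf t)\ \le\ R(\mathbf t). \tag{3}$$
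So the model is correct on $\mathbf t$ whenever $D(\mathbf t)<0$ or $R(\mathbf t)<0$.

## C Details of the cubic proof

**Definition 3 (cubic certificate).** Fix $q\le m$ and $1\le c\le c_{\max}$. For $x<m$, let $\xi^-_{x,c}$ be the sequence with $q$ last, $x$ in the $c$ non-query positions of smallest $B_i$, and $m$ elsewhere. Define $\xi^+_{x,c}$ in the same way using the positions of largest $B_i$. Put
$$S_{m,q,c}=\{x<m:\ R(\xi^-_{x,c})<0\ \text{ and }\ R(\xi^+_{x,c})<0\}.$$
The certificate is
$$\mathrm{CUBIC}(\mathcal M)=\frac1{v^k}\sum_{0\le q\le m<v}\Bigl(\mathbf 1\bigl[D(m,\dots,m,q)<0\bigr]+\sum_{c=1}^{c_{\max}}\binom nc\,|S_{m,q,c}|^c\Bigr). \tag{4}$$

**Theorem 1 (Theorem 11 of [1]).** *Every model satisfies $\operatorname{acc}(\mathcal M)\ge\mathrm{CUBIC}(\mathcal M)$.*

*Proof.* By (3), the indicator in (4) counts the single sequence of class $(m,q,0)$ only if the model is correct on it. The term for $c\ge1$ counts the sequences $\mathbf t$ of class $(m,q,c)$ with $t_i\in S_{m,q,c}$ for all $i\in I$. It suffices to show that these have $R(\mathbf t)<0$.

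Put
$$\varphi(x)=A_x(s+r_x),\qquad \psi(x)=\varphi(x)-\varphi(m),\qquad H=B_n\varphi(q)+\sum_{i<n}B_i\varphi(m).$$
By (1), every sequence of the class satisfies
$$Z(\mathbf t)\,R(\mathbf t)=\sum_{i=0}^nB_i\,\varphi(t_i)=H+\sum_{i\in I}B_i\,\psi(t_i). \tag{5}$$
Applying this to $\xi^\pm_{x,c}$ shows that, for $x<m$,
$$x\in S_{m,q,c}\iff \max_\pm\bigl(H+\beta_c^\pm\,\psi(x)\bigr)<0. \tag{6}$$
Now let $\mathbf t$ be a counted sequence, and let $x$ maximize $\psi$ among its tokens $t_i$ with $i\in I$. Then
$$Z(\mathbf t)\,R(\mathbf t)\ \le\ H+\beta(\mathbf t)\,\psi(x)\ \le\ \max_\pm\bigl(H+\beta_c^\pm\,\psi(x)\bigr)\ <\ 0. \tag{7}$$
The first inequality follows from (5) and $B_i>0$, the second from $\beta(\mathbf t)\in[\beta_c^-,\beta_c^+]$, and the third from (6). As $Z(\mathbf t)>0$, we get $R(\mathbf t)<0$. ∎

**Theorem 2 (strengthening Theorem 12 of [1]).** *$\mathrm{CUBIC}(\mathcal M)$ can be computed in $O(v^3\log k)$ operations.*

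*Proof.* The five matrices cost $O(v^2d)$. The numbers $w_o$ and $r_x$ do not depend on $q$, so computing them for all $m$ costs $O(v^2k+v^3)$. The binomial coefficients cost $O(k^2)$. All of this is $O(v^3)$.

Fix one of the $O(v^2)$ pairs $(m,q)$. Computing $s$, $H$ and all $\psi(x)$ costs $O(v+k)$. So does $D(m,\dots,m,q)$, once the attention on the copies of $m$ has been summed. Sorting $B_0,\dots,B_{n-1}$ and taking partial sums gives all $\beta_c^\pm$ in $O(k\log k)$. By (6), a token $x<m$ lies in $S_{m,q,c}$ exactly when
$$\psi(x)<\theta_c:=\min\bigl(-H/\beta_c^-,\ -H/\beta_c^+\bigr).$$
Sort these thresholds. For each $x<m$, use binary search to find the first threshold exceeding $\psi(x)$, if there is one, and increment a counter there. The running totals of the counters are the sizes $|S_{m,q,c}|$. Their powers cost $O(k\log k)$ in total by repeated squaring. Each pair therefore costs $O((v+k)\log k)=O(v\log k)$. ∎

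## D Details of the sub-cubic proof

The *spread* of a row of a matrix is its largest entry minus its smallest.

**Definition 4 (sub-cubic certificate).** Let $G$ be any table of integers $G_{m,q,j}$, and replace each entry by $\min(m,\max(1,G_{m,q,j}))$. For a nonempty class $(m,q,c)$, let $j=c+\mathbf 1[q<m]$ be the total number of positions holding a token below $m$. The class receives a credit as follows.

If $j=0$, the credit is $\mathbf 1[D(m,\dots,m)<0]$.

If $j\ge1$, put $g=G_{m,q,j}$ and $g^*=\min_{q'\le m}G_{m,q',j}$, so that $1\le g^*\le g\le m$. Let $A^-$ and $A^+$ be the least and greatest $A_x$ over $x\le m-g$. Define
$$T=\sum_{i=0}^nB_i,\qquad \gamma^\pm=\beta_c^\pm+\mathbf 1[q<m]\,B_n,\qquad p^\mp=\frac{A_m(T-\gamma^\pm)}{A_m(T-\gamma^\pm)+A^\pm\gamma^\pm},$$
$$L(p)=\operatorname{spread}(\mathrm{EU}_q)+\max_o w_o+p\max_{o\ne m}y_{m,o}+(1-p)\max_{x\le m-g^*}\operatorname{spread}(\mathrm{EVOU}_x).$$
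The credit is $\binom nc(m-g)^c$ if $\max(L(p^-),L(p^+))<0$ and either $q=m$ or $q\le m-g$. Otherwise it is zero.

The certificate $\mathrm{SUBCUBIC}(\mathcal M,G)$ is the sum of the credits divided by $v^k$.

The pseudocode in [1] selects the larger of $L(p^-)$ and $L(p^+)$ by checking the slope of $L$, which gives the same test.

**Theorem 3 (Theorem 16 of [1]).** *Every model and every $G$ satisfy $\operatorname{acc}(\mathcal M)\ge\mathrm{SUBCUBIC}(\mathcal M,G)$.*

*Proof.* We show that each class contains at least as many correctly answered sequences as its credit. For $j=0$ this is (3).

Suppose $j\ge1$ and the credit is positive. The class contains $\binom nc(m-g+1)^c$ sequences whose tokens other than $m$ are all at most $m-g$. This number is at least the credit. Take any such $\mathbf t$, and let
$$\gamma=\beta(\mathbf t)+\mathbf 1[q<m]\,B_n\ \in\ [\gamma^-,\gamma^+].$$
The copies of $m$ contribute $A_m(T-\gamma)$ to $Z(\mathbf t)$, and the other tokens contribute between $A^-\gamma$ and $A^+\gamma$. Hence the total attention $p$ on the copies of $m$ lies in $[p^-,p^+]$.

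A difference of two entries in a row is at most the row's spread, and $m-g\le m-g^*$. So $D(\mathbf t)\le L(p)$. Since $L$ is affine,
$$D(\mathbf t)\le L(p)\le\max\bigl(L(p^-),L(p^+)\bigr)<0,$$
and the model is correct on $\mathbf t$ by (3). ∎

**Theorem 4 (strengthening Theorem 17 of [1]).** *$\mathrm{SUBCUBIC}(\mathcal M,G)$ can be computed in $O(v^2d+v^2k)$ operations.*

*Proof.* The five matrices cost $O(v^2d)$, and all values of $w_o$, $g$ and $g^*$ cost $O(v^2k)$. A further $O(v^2)$ operations give the spreads and their running maxima, the running extrema of $A_x$ for each $q$, the maxima over $o$ in $L$, and the credits for $j=0$. The sums $\beta_c^\pm$ depend only on $q$ and $c$, and cost $O(vk\log k)$. Tables of binomial coefficients and of the powers $x^c$ cost $O(vk)$. Each of the $O(v^2k)$ remaining credits then costs $O(1)$. ∎

## E Recovering the convexity theorems

Nothing above depends on this appendix.

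**Proposition 5 (compare Theorems 7 and 4 of [1]).** *Let $A_x,B_i>0$ and $z_x\in\mathbb R$ be arbitrary, and let*
$$f(\mathbf t)=\frac{\sum_iA_{t_i}B_i\,z_{t_i}}{\sum_iA_{t_i}B_i}.$$
*Fix the tokens at some positions, and list the remaining, free positions in nondecreasing order of $B_i$.*

*(a) If the free tokens range independently over a nonempty finite set $S$, then $f$ attains its maximum at a sequence whose free tokens are all equal.*

*(b) If the free tokens range over the arrangements of a fixed multiset, then $f$ attains its maximum at an arrangement in which equal tokens are consecutive in the list.*

*Both statements also hold for the minimum.*

*Proof.* Let $\lambda$ be the maximum of $f$ over the family in question, and put $\varphi(x)=A_x(z_x-\lambda)$. The sum
$$\sum_iB_i\,\varphi(t_i)=Z(\mathbf t)\,\bigl(f(\mathbf t)-\lambda\bigr)$$
has maximum zero over the family, so any sequence that maximizes it also maximizes $f$.

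For (a), fill every free position with one token of $S$ that maximizes $\varphi$.

For (b), use the rearrangement inequality [9, Theorem 368]: the sum of pairwise products of two finite real lists is greatest when both are in nondecreasing order. So we may place the free tokens in nondecreasing order of $\varphi$. Breaking ties by token value makes equal tokens consecutive.

For the minimum, replace $z$ by $-z$. ∎
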